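# Short Proofs for the Kernel Conditional Moment Test via Averaged Instruments

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Muandet, Jitkrittum and Kübler (2020) says that an integrally strictly positive definite (ISPD) kernel embeds conditional moments without loss of information. A companion theorem gives the limit law of the resulting test statistic. We prove both by averaging instruments. For shift-invariant kernels, one change of variables gives identification for every law of the conditioning variable, with no density and no Fourier transform. For the limit law, we evaluate the sample moment at a single Gaussian instrument and condition in two orders. Under the second-moment condition with which the embedding was introduced, the scalar central limit theorem then suffices, with no truncation or tightness argument. We also show that the identification theorem is false under its printed definition of ISPD without a further hypothesis, and that the hypotheses used here are sharp.

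## 1 INTRODUCTION

A conditional moment restriction (CMR) says that a residual has mean zero given some observed variables. Regression, quantile and instrumental variable models all take this form. Muandet, Jitkrittum and Kübler [10], henceforth MJK, test such a restriction by using the unit ball of a reproducing kernel Hilbert space (RKHS) as the class of instruments. Their main result [10, Thm. 3.2] is that these instruments determine the conditional moment. Their kernel conditional moment (KCM) test is calibrated by a limit theorem [10, Thm. 4.1].

The original proof of identification uses a square-integrable density, which the statement does not assume. Arguments that avoid densities either assume positivity of the kernel on all signed measures [9] or pass through Bochner's theorem and Fourier uniqueness [14]. MJK quote the limit law from the theory of $U$-statistics [11]. Later treatments replace that theory by weak convergence in Hilbert space [5, 7] (cf. Section 5).

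We use one observation twice: an average of valid instruments is a valid instrument. *Averaging translates of the kernel gives identification, and averaging with Gaussian coefficients gives the limit law* (cf. Theorems 3.1 and 4.1).

One qualification is unavoidable. Read literally, [10, Thm. 3.2] is false (cf. Section 3.2). We prove it in three settings:

- under the hypothesis that its original proof uses;
- exactly as printed, for shift-invariant kernels on $\mathbb R^d$;
- for all kernels, under the usual measure-theoretic meaning of ISPD.

The first and third cases take one line each and are essentially known. The simplification lies in the second case and in the limit theorem, which we prove as stated by MJK. Appendix A contains the proofs, and none of them relies on a result of [10].

## 2 BACKGROUND

### 2.1 CONDITIONAL MOMENT RESTRICTIONS

Let $Z$ be a random vector and $X$ a subvector with law $P_X$ on a Borel set $\mathcal X\subseteq\mathbb R^d$. Write $U=(X,Z)$, let $P$ be its law, and let $U'$ be an independent copy. For a residual $\psi(z;\theta)\in\mathbb R^q$, $\theta\in\Theta$, put
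$$\mathscr M(X;\theta):=\mathbb E[\psi(Z;\theta)\mid X].$$
The CMR holds at $\theta$ if $\mathscr M(X;\theta)=0$ almost surely.

### 2.2 REPRODUCING KERNELS

Let $k$ be a positive definite kernel on $\mathcal X$ with RKHS $\mathcal F$, and let $\mathcal F^q$ be the orthogonal sum of $q$ copies of $\mathcal F$. Two different properties are called ISPD in the literature.

**Definition 2.1.** The kernel $k$ is *ISPD* if
$$\iint g(x)k(x,y)g(y)\,dx\,dy>0\quad\text{for all nonzero } g\in L^2(\mathcal X,dx).$$
It is *ISPD on measures* if $\iint k\,d\nu\,d\nu>0$ for all nonzero finite signed Borel measures $\nu$.

The first is the definition printed in [10], and the second is that of [13]. We apply the first only to $g\in L^1\cap L^2$, for which the integral converges absolutely when $k$ is bounded.

### 2.3 MAIN ASSUMPTIONS

- **(A1)** The observations $U_1,U_2,\dots$ are i.i.d. with law $P$.
- **(A2)** $\psi(Z;\theta)$ is integrable for each $\theta$, so that $\mathscr M$ is defined.
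- **(A3)** The CMR holds at exactly one parameter $\theta_0$.
- **(A4)** The kernel $k$ is bounded, continuous and ISPD.

Continuity of $k$ makes $\mathcal F$ separable.

## 3 MAXIMUM MOMENT RESTRICTION

### 3.1 CONDITIONAL MOMENT EMBEDDING

Following MJK, for $u=(x,z)$ define
$$\xi_\theta(u):=\psi(z;\theta)k(x,\cdot)\in\mathcal F^q,\qquad \mu_\theta:=\mathbb E\,\xi_\theta(U),$$
$$h_\theta(u,u'):=\langle\xi_\theta(u),\xi_\theta(u')\rangle=\psi(z;\theta)^\top\psi(z';\theta)\,k(x,x').$$
The *conditional moment embedding* $\mu_\theta$ exists by (A2) and (A4). The reproducing property gives $\mathbb E[\psi(Z;\theta)^\top f(X)]=\langle f,\mu_\theta\rangle$. The supremum of this moment over the unit ball of $\mathcal F^q$ is therefore $\mathbb M(\theta)=\|\mu_\theta\|$, and independence gives the closed form $\mathbb M^2(\theta)=\mathbb E\,h_\theta(U,U')$.

To compare two parameters $\theta_1,\theta_2$, consider the finite signed measures
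$$\nu_i(B):=\mathbb E\big[(\psi_i(Z;\theta_1)-\psi_i(Z;\theta_2))\,\mathbf 1\{X\in B\}\big],\qquad i=1,\dots,q.$$

**Theorem 3.1** (cf. [10, Thm. 3.2]). *Suppose that at least one of the following holds:*

*(a) each $\nu_i$ has a square-integrable Lebesgue density;*

*(b) $\mathcal X=\mathbb R^d$ and $k(x,y)=\varphi(x-y)$;*

*(c) $k$ is ISPD on measures.*

*Then $\mu_{\theta_1}=\mu_{\theta_2}$ if and only if $\mathscr M(x;\theta_1)=\mathscr M(x;\theta_2)$ for $P_X$-almost all $x$.*

Condition (a) is what MJK use when they apply Definition 2.1 to $(\mathscr M(\cdot;\theta_1)-\mathscr M(\cdot;\theta_2))p_X$, with $p_X$ a density of $P_X$.

Condition (b) covers their three examples: the Gaussian, Laplacian and inverse multiquadric kernels. It allows $P_X$ to be discrete, singular or mixed. Restricting such a kernel to a subset that carries $P_X$ changes nothing, because $\|\mu_{\theta_1}-\mu_{\theta_2}\|^2=\sum_i\iint k\,d\nu_i\,d\nu_i$.

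The idea for (b) is that a shift-invariant kernel which annihilates a measure also annihilates every average of its translates. Such an average can be taken in $L^2$, where ISPD applies.

### 3.2 SHARPNESS OF THE HYPOTHESES

ISPD alone is not enough. On $[0,1]$, the kernel $k(x,y)=\min(x,y)$ satisfies (A4), since
$$\iint g(x)\min(x,y)g(y)\,dx\,dy=\int_0^1\Big(\int_t^1 g(x)\,dx\Big)^2dt .$$
Let $X$ be uniform on $\{0,1\}$, let $Y$ be an independent random sign, and put $\psi(Z;\theta)=Y-\theta(1-X)$. All assumptions of [10] hold with $\theta_0=0$, and $\mathscr M(0;\theta)=-\theta$. Yet $\mu_\theta=0$ for every $\theta$, because $k(0,\cdot)=0$.

The next result shows that neither (a) nor (c) can be weakened. It is not needed for the proofs of the two theorems.

**Proposition 3.1.** *Let $q=1$.*

1. *For a given model and pair $\theta_1,\theta_2$, the equivalence in Theorem 3.1 holds for every kernel satisfying (A4) if and only if (a) holds.*
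2. *For a given kernel, it holds for every model and pair if and only if (c) holds.*

In particular, a density for $X$ does not repair the literal statement. Condition (a) fails for $\psi=Y-\theta$ and $p_X(x)=1/(2\sqrt x)$ on $(0,1]$.

## 4 KERNEL CONDITIONAL MOMENT TEST

The KCM statistic is
$$\widehat{\mathbb M}_n^2(\theta):=\frac1{n(n-1)}\sum_{1\le i\ne j\le n}h_\theta(U_i,U_j).$$
Throughout, $W_1,W_2,\dots$ are independent standard normal variables, independent of the data.

**Theorem 4.1** ([10, Thm. 4.1]). *Suppose that $\mathbb E\,h_\theta^2(U,U')<\infty$, and let $\sigma_\theta^2:=\operatorname{Var}\big(\mathbb E[h_\theta(U,U')\mid U]\big)$.*

1. *For every $\theta$,*
$$\sqrt n\,\big(\widehat{\mathbb M}_n^2(\theta)-\mathbb M^2(\theta)\big)\xrightarrow{d}\mathcal N(0,4\sigma_\theta^2).$$
2. *For $\theta=\theta_0$, we have $\sigma_\theta^2=0$ and*
$$n\widehat{\mathbb M}_n^2(\theta)\xrightarrow{d}\sum_j\tau_j(W_j^2-1),$$
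*where the $\tau_j$ are the eigenvalues of the integral operator with kernel $h_\theta$ on $L^2(P)$.*

Here $\mathcal N(0,0)$ means the point mass at zero. This case can occur under an alternative, for instance when $\psi=\theta$, $X$ is a random sign and $k$ is Gaussian. It does not affect consistency. If $\theta\ne\theta_0$ and Theorem 3.1 applies to this pair, then $\mathbb M^2(\theta)>0$, so part 1 gives $n\widehat{\mathbb M}_n^2(\theta)\to\infty$ in probability.

MJK construct $\mu_\theta$ and derive its closed form under the condition
$$\mathbb E\|\xi_\theta(U)\|^2=\mathbb E\,h_\theta(U,U)<\infty \tag{1}$$
[10, Sec. 3.1 and Thm. 3.3]. It holds whenever the residual has finite variance. Under (1), Theorem 4.1 follows from the next lemma by expanding a square. Appendix A.4 removes (1).

**Lemma 4.1.** *Let $\xi$ be a measurable map into a separable Hilbert space $H$, with $\mathbb E\,\xi(U)=0$ and $\mathbb E\|\xi(U)\|^2<\infty$. Let $\tau_j$ be the eigenvalues of the kernel $\langle\xi(u),\xi(u')\rangle$ on $L^2(P)$, and put $S_n:=n^{-1/2}\sum_{i\le n}\xi(U_i)$. Then $\sum_j\tau_j=\mathbb E\|\xi(U)\|^2$ and*
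$$\|S_n\|^2\xrightarrow{d}V:=\sum_j\tau_jW_j^2 .$$

The proof evaluates the normalized sample moment at an instrument whose coordinates are the $W_j$. Given the data, this scalar is exactly normal with variance $\|S_n\|^2$. Given the instrument, it is a normalized i.i.d. sum with variance $V$. Comparing the two descriptions proves the lemma. The normal variables in the limit law are thus the coordinates of the instrument.

## 5 RELATED WORK

**Identification.** Characterizing a CMR by a continuum of instruments goes back to Bierens [2]. Sriperumbudur et al. [13, 14] study the injectivity of kernel embeddings of measures. Case (c) is essentially Lemma 1 of Li, Lu and Song [9], who also work with the signed measures induced by the residual and point out that injectivity on them is the relevant requirement. Case (a) is the argument of MJK with its hypothesis made explicit. The $L^2$ formulation reappears in Zhang et al. [15], where it needs the same qualification.

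For case (b), the established route has four steps. One represents $\varphi$ by Bochner's theorem, shows that its spectral measure has full support, writes $\iint k\,d\nu\,d\nu$ as an integral of $|\hat\nu|^2$, and applies Fourier uniqueness. See [14] and the discussion following [10, Thm. 3.2]. Identity (3) below, an instance of the standard device of mollification, replaces all four steps.

Altering a kernel so that it annihilates one chosen measure, as in Proposition 3.1, is in the spirit of a construction of Simon-Gabriel and Schölkopf [12].

**Limit laws of kernel statistics.** The classical proof [11, Sec. 5.5.2] truncates the spectral expansion, applies the multivariate central limit theorem (CLT), bounds two remainders and exchanges two limits.

The closest earlier simplification is that of Fernández and Rivera [7], who treat the statistic as the squared norm of a random functional. Their proof still uses finite-dimensional projections, a tightness condition and an exchange of limits. One can also deduce Lemma 4.1 from the CLT in Hilbert space, the tool used by Escanciano [5], but that theorem contains the tightness argument.

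Under (1), our proof has none of these steps. When (1) fails we append the classical truncation step, and we claim no simplification for that extension.

**Gaussian instruments.** Writing $e^{-t^2\|s\|^2/2}$ as a Gaussian characteristic function is an old device, known in physics as the Hubbard–Stratonovich transformation. Auxiliary Gaussian vectors also occur in work on rates in the Hilbert space CLT; see [1] for a survey of that field. A related two-way computation underlies Khoshnevisan's proof of Schoenberg's theorem [8]. Escanciano [4] constructs conditional moment tests by averaging squared moments over a Gaussian process. These ideas are not ours. The contribution here is to combine them into a complete derivation of the null law from the scalar CLT.

## 6 CONCLUSION

For the shift-invariant kernels used in practice, identification follows from one convolution identity, whatever the law of $X$. For residuals of finite variance, the null law follows from one characteristic function computed in two ways. For general kernels, the identification theorem should be stated with positivity on measures, which is necessary as well as sufficient.

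## APPENDIX

## A Proofs

Besides the scalar CLT, the law of large numbers and the spectral theorem for compact self-adjoint operators, we use two textbook facts.

- A series of independent centered random variables with summable variances converges almost surely [3, Sec. 2.5].
- If $V_n,V$ are finite nonnegative random variables and $\mathbb Ee^{-sV_n}\to\mathbb Ee^{-sV}$ for all $s>0$, then $V_n\xrightarrow{d}V$ [6, Sec. XIII.1].

### A.1 Proof of Theorem 3.1

By the definition of conditional expectation, the two conditional moments agree almost surely exactly when every $\nu_i$ is zero. The $i$-th coordinate of $\mu_{\theta_1}-\mu_{\theta_2}$ is the function $y\mapsto\int k(x,y)\,d\nu_i(x)$. So it suffices to show, for $\nu=\nu_i$, that
$$\int k(x,y)\,d\nu(x)=0\ \text{ for all }y \tag{2}$$
implies $\nu=0$.

In cases (a) and (c), integrate (2) against $d\nu(y)$ and apply Definition 2.1.

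In case (b), let $f$ be continuous with compact support, and put $g(t):=\int f(x-t)\,d\nu(x)$. This function is continuous, bounded and integrable, hence in $L^2$. Fubini's theorem and the substitution $s=x-t$ give
$$\int g(t)k(t,y)\,dt=\int f(s)\int k(x,y+s)\,d\nu(x)\,ds=0 . \tag{3}$$
Integrating against $g(y)\,dy$ and using ISPD gives $g=0$ almost everywhere, hence everywhere. Thus $\int f\,d\nu=g(0)=0$ for every such $f$, and $\nu=0$. ∎

### A.2 Proof of Lemma 4.1

The operator $A:H\to L^2(P)$, $Af:=\langle f,\xi(\cdot)\rangle$, has squared Hilbert–Schmidt norm $\mathbb E\|\xi(U)\|^2$ by Parseval's identity. The integral operator in the statement is $AA^*$, which has the same nonzero eigenvalues as $A^*A$. Choose an orthonormal basis $(e_j)$ of $H$ with $A^*Ae_j=\tau_je_j$, allowing $\tau_j=0$. The functions $a_j:=Ae_j$ are then centered and orthogonal, with $\mathbb E\,a_j(U)^2=\tau_j$ and $\sum_j\tau_j=\mathbb E\|\xi(U)\|^2$. In particular, $V<\infty$ almost surely.

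Define
$$G(u):=\sum_jW_ja_j(u),\qquad T_n:=\frac1{\sqrt n}\sum_{i\le n}G(U_i).$$
For each $u$ the series converges almost surely, since $\sum_ja_j(u)^2=\|\xi(u)\|^2$. By Fubini's theorem it converges for almost every pair $(W,u)$.

*Given the data*, $T_n=\sum_jW_j\langle e_j,S_n\rangle$ has law $\mathcal N(0,\|S_n\|^2)$.

*Given $W$*, the series for $G$ is orthogonal in $L^2(P)$, with squared norms summing to $V$. For almost every $W$ it therefore converges in $L^2(P)$ as well, to the same limit. So the $G(U_i)$ are conditionally i.i.d. with mean $0$ and variance $V$.

The scalar CLT and bounded convergence now give, for every real $t$,
$$\mathbb E\,e^{-t^2\|S_n\|^2/2}=\mathbb E\,e^{\mathrm itT_n}=\mathbb E\big[\mathbb E(e^{\mathrm itT_n}\mid W)\big]\longrightarrow\mathbb E\,e^{-t^2V/2}.$$
This is convergence of Laplace transforms, so $\|S_n\|^2\xrightarrow{d}V$. ∎

### A.3 Proof of Theorem 4.1 under (1)

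Drop $\theta$ from the notation, and put
$$\eta:=\xi-\mu,\qquad S_n:=\frac1{\sqrt n}\sum_{i\le n}\eta(U_i),\qquad D_n:=\frac1n\sum_{i\le n}\|\eta(U_i)\|^2 .$$
Expanding the inner products gives
$$\widehat{\mathbb M}_n^2-\mathbb M^2=\frac{2\langle\mu,S_n\rangle}{\sqrt n}+\frac{\|S_n\|^2-D_n}{n-1}. \tag{4}$$

*Part 1.* Since $\mathbb E\|S_n\|^2=\mathbb ED_n=\mathbb E\|\eta(U)\|^2$, the last term of (4) is $O_p(1/n)$. Since $\langle\mu,\xi(u)\rangle=\mathbb E\,h(u,U')$, the scalar CLT gives $\langle\mu,S_n\rangle\xrightarrow{d}\mathcal N(0,\sigma^2)$. Multiplying (4) by $\sqrt n$ proves the claim.

*Part 2.* At $\theta_0$ we have $\mu=\mathbb E[\mathscr M(X;\theta_0)k(X,\cdot)]=0$, so $\sigma^2=0$. By Lemma 4.1 and the law of large numbers, $\|S_n\|^2\xrightarrow{d}V$ and $D_n\to\sum_j\tau_j$ almost surely. Slutsky's lemma applied to (4) gives $n\widehat{\mathbb M}_n^2\xrightarrow{d}V-\sum_j\tau_j$. ∎

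### A.4 Proof of Theorem 4.1 without (1)

This is the classical approximation step of [11], written out in full. Let $g\in L^2(P\otimes P)$ be symmetric, with $\mathbb E\,g(u,U')=0$ for almost all $u$. Put $Q_n(g):=(n-1)^{-1}\sum_{i\ne j}g(U_i,U_j)$. The terms with $i<j$ are orthogonal, so
$$\mathbb E\,Q_n(g)^2=\frac{2n}{n-1}\|g\|_2^2\le4\|g\|_2^2. \tag{5}$$

*Part 1.* By Jensen's inequality, $\langle\mu,\xi(\cdot)\rangle=\mathbb E\,h(\cdot,U')$ lies in $L^2(P)$. Hence the scalar CLT still applies to $\langle\mu,S_n\rangle$, and $g(u,u'):=\langle\eta(u),\eta(u')\rangle$ is square-integrable. The last term of (4) equals $Q_n(g)/n$, which is $O_p(1/n)$ by (5).

*Part 2.* Here $\mu=0$ and $n\widehat{\mathbb M}_n^2=Q_n(h)$. The operator with kernel $h$ is self-adjoint, Hilbert–Schmidt and annihilates constants. It is positive, because its quadratic form at a bounded $f$ is $\|\mathbb E[f(U)\xi(U)]\|^2$. Hence $h=\sum_j\tau_j\,\phi_j\otimes\phi_j$ in $L^2(P\otimes P)$, with $\tau_j>0$, $\sum_j\tau_j^2<\infty$ and centered orthonormal $\phi_j$.

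Let $h_m$ and $L_m$ be the $m$-th partial sums of this series and of $L:=\sum_j\tau_j(W_j^2-1)$. The argument of A.3 applies to the centered feature map $(\sqrt{\tau_j}\,\phi_j)_{j\le m}$ in $\mathbb R^m$, and gives $Q_n(h_m)\xrightarrow{d}L_m$. By (5) for $g=h-h_m$ and the identity $\mathbb E(L-L_m)^2=2\sum_{j>m}\tau_j^2$,
$$\limsup_{n\to\infty}\big|\mathbb Ee^{\mathrm itQ_n(h)}-\mathbb Ee^{\mathrm itL}\big|\le(2+\sqrt2)\,|t|\,\Big(\sum_{j>m}\tau_j^2\Big)^{1/2}.$$
Letting $m\to\infty$ completes the proof. ∎

### A.5 Proof of Proposition 3.1

Theorem 3.1 gives sufficiency in both parts, so we prove necessity.

*Part 1.* Suppose that $\nu=\nu_1$ has no square-integrable density. In particular, $\nu\ne0$. Let $\kappa$ be the Gaussian kernel on $\mathbb R^d$, and in its RKHS put
$$\Phi(x):=e^{-\|x\|^2}\kappa(x,\cdot),\qquad v:=\int\Phi\,d\nu .$$
Let $\Pi$ be the orthogonal projection onto $v^\perp$, and define $k(x,y):=\langle\Pi\Phi(x),\Pi\Phi(y)\rangle$. This kernel is positive definite and continuous, and $|k(x,y)|\le e^{-\|x\|^2-\|y\|^2}$. It satisfies (2), since $\Pi v=0$. So the two embeddings agree although the conditional moments differ.

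It remains to check that $k$ is ISPD. For $g\in L^2(\mathcal X,dx)$,
$$\iint g(x)k(x,y)g(y)\,dx\,dy=\Big\|\Pi\int\Phi(x)g(x)\,dx\Big\|^2 .$$
If this vanishes, then $\int\Phi g\,dx=cv$ for some $c\in\mathbb R$. That is, the finite signed measure $e^{-\|x\|^2}(g\,dx-c\,d\nu)$ has zero convolution with a Gaussian. The Fourier transform of a Gaussian has no zeros, so this measure is zero, and $g\,dx=c\,d\nu$. The assumption on $\nu$ forces $c=0$, and hence $g=0$.

*Part 2.* Suppose that $\nu\ne0$ and $\iint k\,d\nu\,d\nu=0$, and normalize so that $|\nu|(\mathcal X)=1$. Take $Z=X\sim|\nu|$, $\Theta=\mathbb R$ and $\psi(x;\theta)=\theta\,\frac{d\nu}{d|\nu|}(x)$. Then $|\mathscr M(X;\theta)|=|\theta|$ almost surely, so (A2) and (A3) hold with $\theta_0=0$. However, $\|\mu_\theta\|^2=\theta^2\iint k\,d\nu\,d\nu=0$ for every $\theta$. ∎
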